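# On the hardness and approximation of optimal double preconditioning for interval parametric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a double preconditioner for an $n\times n$ interval parametric linear system with affine-linear dependencies and a nonsingular midpoint matrix. Its quality is measured by the spectral radius of the preconditioned radius matrix, which standard enclosure methods require to be below one. Skalna and Hladík left the best choice open. We prove that the optimal value is NP-hard to approximate within $n^{1/2-\varepsilon}$, for every $\varepsilon>0$. This holds for rank one coefficient matrices, and even if the system may first be padded with arbitrarily many trivial equations. Conversely, for every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm that appends $o(n)$ trivial equations attains the factor $O(n^{1/2+\varepsilon})$. So, unless P = NP, the exponent $1/2$ is exact when padding is allowed. Without padding, a randomized algorithm attains $O(n^{2/3+\varepsilon})$. We also show that strong regularity under double preconditioning is NP-hard already for two parameters, where regularity itself is decidable in polynomial time. Finally, a semidefinite relaxation is at least as tight as the Bauer–Skeel bound of every double preconditioner.

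**Keywords:** double preconditioning · interval parametric linear systems · strong regularity · hardness of approximation

## 1 Introduction

Linear systems whose coefficients depend on uncertain parameters arise in the tolerance analysis of circuits and structures. Most methods that enclose their solutions begin with preconditioning, and the preconditioner decides how much uncertainty a method can handle.

We are concerned with the systems

$$A(p)x=b(p),\qquad p\in\boldsymbol p, \tag{1}$$

where $\boldsymbol p$ is an interval vector with midpoint $p^c$ and radius $p^\Delta$, and

$$A(p)=A^{(0)}+\sum_{k=1}^KA^{(k)}p_k\in\mathbb R^{n\times n},\qquad b(p)=b^{(0)}+\sum_{k=1}^Kb^{(k)}p_k\in\mathbb R^n .$$

The matrix $A(\boldsymbol p)$ is *regular* if $A(p)$ is nonsingular for all $p\in\boldsymbol p$. We always assume that $A(p^c)$ is nonsingular.

### 1.1 Notation and normalization

Absolute values and the relation $\le$ are entrywise, $\preceq$ is the semidefinite order, $\rho$ is the spectral radius, and $e_i$ is a canonical unit vector. We use freely that $\rho(XY)=\rho(YX)$, that $|X|\le Y$ implies $\rho(X)\le\rho(Y)$, and that the spectral radius of a nonnegative matrix is at most its largest row sum. In computational statements the data are rational and time is counted in bit operations. All reductions are deterministic.

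Put
$$A_k=p_k^\Delta A(p^c)^{-1}A^{(k)},\qquad \mathcal A=(A_1,\dots,A_K).$$
The matrices $A(p^c)^{-1}A(p)$ are then $I_n+\sum_k\xi_kA_k$ with $\xi\in[-1,1]^K$. For a word $w=w_1\dots w_t$ over $\{1,\dots,K\}$ we write $|w|=t$ and $A_w=A_{w_1}\cdots A_{w_t}$. The empty word gives $A_\emptyset=I_n$.

### 1.2 Preconditioning

For ordinary interval matrices, the midpoint inverse is an optimal preconditioner for checking regularity [17]. For parametric matrices, left and right preconditioning differ [19]. Skalna and Hladík [22] showed that using both at once can succeed where each fails alone. We restate their notion in normalized form and also admit rectangular factors.

**Definition 1.** A *double preconditioner of order* $m\ge n$ is a pair $L\in\mathbb R^{m\times n}$, $R\in\mathbb R^{n\times m}$ with $RL=I_n$. It is *square* if $m=n$. Its *radius* is the spectral radius of
$$M(L,R)=\sum_{k=1}^K|LA_kR| .$$
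We write $\sigma(\mathcal A)$ for the infimum of the radius over square preconditioners, and $\sigma_*(\mathcal A)\le\sigma(\mathcal A)$ for the infimum over all orders.

A square pair turns $A(\boldsymbol p)$ into the interval matrix $I_n+[-M,M]$, with $M=M(L,R)$, which is regular exactly when $\rho(M)<1$. Hence $A(\boldsymbol p)$ is *strongly regular* in the sense of [22, Definition 2] exactly when $\sigma<1$. The number $1/\sigma$ is the supremum of the factors by which all parameter radii can be multiplied while this remains true.

Order $m>n$ corresponds to *padding* (1) with the equations $x_{n+1}=\dots=x_m=0$, which replaces $A_k$ by $A_k\oplus0$. Indeed, append a basis of $\ker R$ to the columns of $L$. The resulting matrix $\tilde L$ is nonsingular and $\tilde L(A_k\oplus0)\tilde L^{-1}=LA_kR$. Conversely, each square preconditioner of the padded system restricts to a pair of order $m$.

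Since $RL=I_n$, we have $LA_wR=(LA_{w_1}R)\cdots(LA_{w_t}R)$, and therefore
$$\sum_{|w|=t}|LA_wR|\le M(L,R)^t. \tag{2}$$

The paper [22] analyses one-parameter matrices, compares heuristics, and raises the best choice of $L,R$ as an open problem. Some neighbouring problems are tractable. Optimal left preconditioners for a parametric Gauss–Seidel step are given by linear programs [14], and minimizing unitarily invariant condition numbers is geodesically convex [9]. Checking regularity is NP-hard [18], but this says nothing about a sufficient condition for regularity. The closest hardness results known to us concern removing negative entries of a quantum Hamiltonian by a change of basis [12, 16]. They restrict the change of basis to single sites, whereas we must handle all pairs $L,R$, however ill-conditioned.

We obtain the following results, for every fixed $\varepsilon>0$:

- both $\sigma$ and $\sigma_*$ are NP-hard to approximate within $n^{1/2-\varepsilon}$ (Theorem 1),
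- strong regularity is NP-hard for each fixed $K\ge2$ (Theorem 2),
- a preconditioner of order $n+o(n)$ and radius $O(n^{1/2+\varepsilon})\sigma_*$ can be computed in deterministic polynomial time (Theorem 3),
- a square preconditioner of radius $O(n^{2/3+\varepsilon})\sigma_*$ can be computed in randomized polynomial time (Theorem 4), and
- in each direction, one semidefinite program matches the Bauer–Skeel bounds of all preconditioners of radius below one (Theorem 5).

## 2 Hardness of double preconditioning

**Rank one matrices.** Let $A_k=a_kb_k^T$, and let $A$ and $B$ have the columns $a_k$ and $b_k$. Then $M(L,R)=|LA|\,|B^TR|$, so
$$\rho(M(L,R))=\rho(|B^TR|\,|LA|)\ge\rho(|B^TA|).$$
Equality holds if the vectors $La_k$ are distinct canonical unit vectors. Thus strategy S0 of [22] is optimal when the $a_k$ are linearly independent.

When the $a_k$ contain two very different bases of one subspace, a preconditioner can serve only one of them well. We use this choice as a Boolean variable, as is done with on-site bases in [12, 16]. A spectral radius is governed by cycles, so we first need a hard problem about cycles.

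**Cycles of false literals.** A *literal graph* on a set $V$ of Boolean variables is a directed graph whose vertices are the literals $v,\bar v$, $v\in V$, and which contains all arcs $(v,\bar v)$ and $(\bar v,v)$. Given an assignment, let $f(\alpha)=1$ if the literal $\alpha$ is false and $f(\alpha)=0$ otherwise. A *potential* is a real function $\pi$ on the literals with $\pi(v)=\pi(\bar v)$ for all $v$.

We use the theorem of Austrin, Guruswami and Håstad [1]. For every odd $q\ge3$, given a CNF formula with $q$ literals per clause, it is NP-hard to distinguish the case in which some assignment makes at least $(q-1)/2$ literals of every clause true from the case in which the formula is unsatisfiable.

**Proposition 1.** *For every odd $q\ge3$ it is NP-hard to distinguish between the following properties of a literal graph.*

(a) *There are an assignment and a potential such that every arc $(\alpha,\beta)$ satisfies*
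$$f(\alpha)+f(\beta)+\pi(\beta)-\pi(\alpha)\le1+1/q. \tag{3}$$

(b) *Under every assignment, some directed cycle consists of false literals.*

*Proof.* Take a formula as above and let $\ell=2q^2$. For each occurrence of a literal $y_0$ in a clause, introduce a chain of new variables $y_1,\dots,y_\ell$ with the arcs $(y_{j-1},\bar y_j)$ and $(\bar y_j,y_{j-1})$, $1\le j\le\ell$. For each clause, let $z_1,\dots,z_q$ be the last variables of its chains, and add the arcs $(z_i,z_{i+1})$, with indices modulo $q$. Finally, add all arcs $(v,\bar v)$ and $(\bar v,v)$.

Suppose that the formula is unsatisfiable. Under any assignment, some clause has only false literals. If one of its chains contains a true variable, let $y_j$ be the first one. Then $y_{j-1}$ and $\bar y_j$ form a cycle of false literals. Otherwise $z_1,\dots,z_q$ form such a cycle. So (b) holds.

Now suppose that an assignment makes at least $(q-1)/2$ literals of every clause true. Give each $y_j$ the truth value of its $y_0$. In a given clause, the mean $c$ of the numbers $f(z_i)+f(z_{i+1})$ is at most $(q+1)/q$. Define
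$$\pi(z_1)=0,\qquad\pi(z_{i+1})=\pi(z_i)+c-f(z_i)-f(z_{i+1}).$$
The increments sum to zero and lie in $[-2,2]$. Hence the definition is consistent, (3) holds on the clause arcs, and $|\pi(z_i)|\le2q$.

Put $\pi=0$ on the original variables and interpolate linearly along the chains. Every remaining arc has exactly one false end, and the potentials of its ends differ by at most $2q/\ell=1/q$. So (a) holds. ∎

**From cycles to matrices.** The two competing bases come from the explicit almost Euclidean subspaces of Guruswami, Lee and Razborov [11, Theorem 1.1]. In deterministic time polynomial in $d$, one can construct an integer matrix whose kernel $X\subseteq\mathbb R^d$ satisfies
$$\dim X\ge d/2,\qquad\|x\|_1\ge\frac{\sqrt d}{\Delta}\|x\|_2\quad(x\in X), \tag{4}$$
where $\Delta=(\log\log d)^{O(\log\log d)}=d^{o(1)}$.

**Theorem 1.** *For every $\varepsilon>0$ it is NP-hard to distinguish between*
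$$\sigma(\mathcal A)\le n^{-1/2+\varepsilon}\qquad\text{and}\qquad\sigma_*(\mathcal A)\ge1 .$$
*This holds even if all $A_k$ have rank one and $\|\sum_k\xi_kA_k\|_2\le1/2$ for all $\xi\in[-1,1]^K$.*

*Proof.* Fix an odd $q\ge5$. Take a literal graph with $N$ arcs and adjacency matrix $W$. By adding unused variables we may assume that $N$ exceeds any given constant. Put $d=N^{2q}$. Then $2\Delta^2\le N$ in (4).

Let $P$ be the orthogonal projector onto $X$. It is rational and computable in polynomial time. The space $\mathbb R^n$ consists of one block $\mathbb R^d$ for each variable, so $n=|V|d\le N^{2q+1}$. Let $E_v\in\mathbb R^{n\times d}$ be the embedding of the block of $v$, and set
$$U_v=E_v,\qquad U_{\bar v}=E_v(I_d-2P).$$
Each $U_\alpha$ has orthonormal columns. The tuple $\mathcal A$ consists of the $Nd^2$ rank one matrices
$$\frac1d\,U_\alpha e_ie_j^TU_\beta^T,\qquad(\alpha,\beta)\text{ an arc},\quad1\le i,j\le d .$$
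We will rescale it at the end.

Let $(L,R)$ be a preconditioner of any order $m$. Denote the rows of $L$ by $l_s^T$ and the columns of $R$ by $r_s$. Define $Y_{s\alpha}=\|U_\alpha^Tl_s\|_1$ and $Z_{\beta s}=\|U_\beta^Tr_s\|_1$. Then $M(L,R)=YWZ/d$, and hence
$$\rho(M(L,R))=\rho(WC),\qquad C_{\beta\alpha}=\frac1d\sum_{s=1}^m\|U_\beta^Tr_s\|_1\,\|U_\alpha^Tl_s\|_1 . \tag{5}$$

*Case (a).* Let the columns of $R$ be those of the matrices $U_\alpha$ with $\alpha$ true. Then $R$ is orthogonal, and we take $L=R^T$. The number $\|U_\alpha^Tr_s\|_1$ vanishes unless $r_s$ lies in the block of $\alpha$. In that block it equals $1$ if $\alpha$ is true, and is at most $\sqrt d$ if $\alpha$ is false.

Therefore $C\le JJ^T$, where $J_{\alpha v}=d^{f(\alpha)/2}$ for $\alpha\in\{v,\bar v\}$ and $J_{\alpha v}=0$ otherwise. So the radius is at most $\rho(J^TWJ)$. Let $D=\operatorname{diag}(d^{\pi(v)/2})$. The entries of $D^{-1}J^TWJD$ add up to
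$$\sum_{\text{arcs }(\alpha,\beta)}d^{(f(\alpha)+f(\beta)+\pi(\beta)-\pi(\alpha))/2}.$$
By (3) we obtain
$$\sigma(\mathcal A)\le Nd^{(1+1/q)/2}=N^{q+2}. \tag{6}$$

*Case (b).* Let $(L,R)$ be arbitrary and fix a variable $v$. Since $U_v-U_{\bar v}=2E_vP$, inequality (4) gives, for every $x\in\mathbb R^n$,
$$\|U_v^Tx\|_1+\|U_{\bar v}^Tx\|_1\ge2\|PE_v^Tx\|_1\ge\frac{2\sqrt d}{\Delta}\|PE_v^Tx\|_2 .$$
Apply this to $r_s$ and to $l_s$. The Cauchy–Schwarz inequality and $\sum_sr_sl_s^T=I_n$ yield
$$\sum_{\alpha,\beta\in\{v,\bar v\}}C_{\beta\alpha}\ge\frac4{\Delta^2}\sum_s(PE_v^Tl_s)^T(PE_v^Tr_s)=\frac{4\operatorname{tr}P}{\Delta^2}\ge\frac{2d}{\Delta^2}\ge4\theta,$$
where $\theta=N^{2q-1}$. So one of these four entries of $C$ is at least $\theta$.

If $C_{\bar\alpha\alpha}\ge\theta$ for some literal $\alpha$, then $(WC)_{\alpha\alpha}\ge W_{\alpha\bar\alpha}C_{\bar\alpha\alpha}\ge\theta$, and so $\rho(WC)\ge\theta$.

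Otherwise every variable has a literal $\beta$ with $C_{\beta\beta}\ge\theta$. Choose one such literal for each variable and declare it false. By (b), there is a cycle of false literals. Each of its arcs $(\alpha,\beta)$ satisfies $(WC)_{\alpha\beta}\ge W_{\alpha\beta}C_{\beta\beta}\ge\theta$, and again $\rho(WC)\ge\theta$. By (5),
$$\sigma_*(\mathcal A)\ge N^{2q-1}. \tag{7}$$

Now divide all the matrices by $N^{2q-1}$. In case (b) we get $\sigma_*\ge1$. In case (a) we get
$$\sigma\le N^{3-q}\le n^{-(q-3)/(2q+1)}, \tag{8}$$
which is at most $n^{-1/2+\varepsilon}$ for a large enough constant $q$.

Finally, before the division each arc contributes to $\sum_k\xi_kA_k$ a matrix $U_\alpha\Xi U_\beta^T/d$ with $|\Xi_{ij}|\le1$. Its spectral norm is at most $1$. After the division, the sum has norm at most $N^{2-2q}\le1/2$. ∎

*Remark.* All these instances are regular, so the hardness is not inherited from [18]. Moreover, for a rational $M\ge0$ the condition $\rho(M)<1$ is equivalent to $(I-M)^{-1}\ge0$, which can be tested in polynomial time. So, unless P = NP, no polynomial-time method always finds a preconditioner of radius below one, even when a square one of radius at most $n^{-1/2+\varepsilon}$ is known to exist.

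**A fixed number of parameters.** For fixed $K$, the polynomial $\det A(p)$ can be computed by interpolation, and the existence of a zero in $\boldsymbol p$ can be decided in polynomial time [21]. So regularity is tractable. The sufficient condition of strong regularity remains hard.

**Theorem 2.** *Fix $K\ge2$ and $1<c<K^{1/4}$. For tuples $\mathcal B$ of $K$ matrices it is NP-hard to distinguish between $\sigma(\mathcal B)\le1/c$ and $\sigma_*(\mathcal B)\ge1$.*

*Proof.* Start with the rescaled tuple from the previous proof. It consists of $K_0=N^{4q+1}$ matrices $A_i=a_ib_i^T$. Let $\nu=\lceil\sqrt{\log_KK_0}\,\rceil$. Choose distinct codewords $w^1,\dots,w^{K_0}$ of the form
$$1^{\nu+1}\,2\,x_1\,2\,x_2\,2\cdots x_\nu\,2,\qquad x_j\in\{1,\dots,K\}^\nu .$$
Their length is $\ell=(\nu+1)^2+1=(1+o(1))\log_KK_0$. In a concatenation of codewords, a run of $\nu+1$ ones can begin only at the start of a codeword.

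Enlarge $\mathbb R^n$ by new coordinates with unit vectors $h_{i,j}$, where $1\le i\le K_0$ and $1\le j<\ell$. Put $h_{i,0}=a_i$ and $h_{i,\ell}=b_i$. Define
$$D_{i,j}=h_{i,j-1}h_{i,j}^T\quad(1\le j\le\ell),\qquad B_k=\sum_{(i,j):\ w^i_j=k}D_{i,j}.$$

A product $D_{i,j}D_{i',j'}$ vanishes unless $(i',j')=(i,j+1)$, or $j=\ell$ and $j'=1$. So each nonzero term in the expansion of $B_w$ reads $w$ inside a concatenation of codewords. If $w=w^i$, this reading starts at the beginning of a codeword, which must then be $w^i$. Hence
$$B_{w^i}=D_{i,1}\cdots D_{i,\ell}=A_i\oplus0 .$$

Given a preconditioner for $\mathcal B$, the first $n$ columns of its left factor and the first $n$ rows of its right factor form a preconditioner for $\mathcal A$. Thus (2) gives $\sigma_*(\mathcal B)^\ell\ge\sigma_*(\mathcal A)$.

Conversely, let $(L,R)$ be a square preconditioner for $\mathcal A$, and use $(L\oplus I,R\oplus I)$ for $\mathcal B$. Its radius is at most the spectral radius of
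$$\sum_{i,j}|(L\oplus I)D_{i,j}(R\oplus I)|.$$
Group the new coordinates by the index $j$. This matrix is then block cyclic with $\ell$ blocks, whose product is $\sum_i|La_i|\,|b_i^TR|=M(L,R)$. Hence $\sigma(\mathcal B)^\ell\le\sigma(\mathcal A)$.

In case (b) we get $\sigma_*(\mathcal B)\ge1$. In case (a), inequality (8) gives
$$\sigma(\mathcal B)\le N^{(3-q)/\ell}=K^{-(1+o(1))(q-3)/(4q+1)} .$$
This is at most $1/c$ once $q$, and then $N$, are large enough. ∎

## 3 Approximate double preconditioning

We now show that the exponent in Theorem 1 cannot be raised unless P = NP. Throughout this section, $t\ge1$ is a fixed integer, and the degree of the polynomial running time depends on $t$.

**An invariant zonotope.** We first construct vectors $g_i$ whose zonotope $Z=\sum_i[-g_i,g_i]$ satisfies $\sum_kA_kZ\subseteq\lambda Z$, with $\lambda$ not much larger than $\sigma_*$. Bodies of this kind appear in Protasov's theory of the generalized joint spectral radius [20]. The basis exchange below is the one used for barycentric spanners [2].

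**Proposition 2.** *In deterministic polynomial time one can find either a square preconditioner of radius $0$, or the following data: a number $0<\lambda\le8n^{3/t}\sigma_*$, nonzero vectors $g_1,\dots,g_N$ spanning $\mathbb R^n$, and a matrix $C\ge0$ with row sums at most $\lambda$, such that*
$$\sum_k|y^TA_kg_i|\le\sum_jC_{ji}\,|y^Tg_j|\qquad\text{for all }i\text{ and all }y\in\mathbb R^n. \tag{9}$$

*Proof.* Let $T=\sum_kA_k\otimes A_k$. For any preconditioner, $(L\otimes L)T(R\otimes R)$ has spectral radius $\rho(T)$, and its absolute value is at most $M(L,R)\otimes M(L,R)$. So $\sigma_*^2\ge\rho(T)$.

If $T$ is nilpotent, then $\sum_{|w|=h}A_wA_w^T=0$ for large $h$. The subspaces $V_0=\mathbb R^n$, $V_{h+1}=\sum_kA_kV_h$ then decrease to $\{0\}$ in at most $n$ steps. A basis adapted to them makes all $A_k$ strictly triangular, which gives radius $0$.

Otherwise, let $\nu$ be a common denominator of the entries of the $A_k$. The integer matrix $\nu^2T$ is not nilpotent, so its spectral radius is at least $1$. Thus $\sigma_*\ge1/\nu$.

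Put $\mu=\lceil(2n^3)^{1/t}\rceil\le4n^{3/t}$. We describe a procedure that either correctly reports $\sigma_*\ge1$ or achieves (9) with row sums at most $\mu$. Apply it to $\mathcal A/r$ for $r=1/\nu,2/\nu,4/\nu,\dots$ It succeeds after polynomially many trials, and the first successful $r$ satisfies $r\le2\sigma_*$. We then take $\lambda=\mu r$.

For a vector of signs $s=(s_w)$, let $B_s=n^{-2}\sum_{|w|=t}s_wA_w$. Let $a\ge2$ be an integer bounding $\sum_{|w|=t}\|A_w\|_2$, of polynomial bit length.

*Claim. If $\sigma_*<1$, then every product of matrices $B_s$ has spectral norm at most $a^n$.*

Choose $(L,R)$ of radius below one and a vector $v>0$ with $M(L,R)v\le v$. By (2), the norm $\|x\|_v=\max_i|Lx|_i/v_i$ satisfies $\|B_sx\|_v\le n^{-2}\|x\|_v$. By John's ellipsoid theorem, in a suitable orthonormal basis we have
$$\|Dx\|_2\le\|x\|_v\le\sqrt n\,\|Dx\|_2,\qquad D=\operatorname{diag}(d_1,\dots,d_n),\quad d_i>0 .$$
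In that basis, $n|(B_s)_{ij}|\le\min\{a,d_j/d_i\}$ for all $s$.

An entry of a product of $h$ such matrices is a sum over $n^{h-1}$ walks of length $h$. The factors $d_j/d_i$ cancel along closed subwalks, and deleting closed subwalks leaves fewer than $n$ steps. So each walk contributes at most $n^{-h}a^n$. Every entry is therefore at most $a^n/n$ in absolute value, which proves the claim.

The procedure starts with $Q=I_n$. Suppose that some $i,j$ satisfy
$$\sum_{|w|=t}|(Q^{-1}A_wQ)_{ij}|>2n^2 .$$
Let $s$ consist of the signs of these entries, and replace column $i$ of $Q$ by $B_sQe_j$. This multiplies $\det Q$ by $(Q^{-1}B_sQ)_{ij}>2$. Repeat while possible.

Each column of $Q$ is a product of matrices $B_s$ applied to a canonical unit vector. If $\sigma_*<1$, the claim and Hadamard's inequality give $|\det Q|\le a^{n^2}$. So after more than $n^2\lceil\log_2a\rceil$ replacements we may stop and report $\sigma_*\ge1$. The products have polynomial length, so all numbers have polynomial size.

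If the replacements end earlier, put $g_{w,j}=\mu^{-|w|}A_wQe_j$ for $0\le|w|<t$ and $1\le j\le n$. Then
$$A_kg_{w,j}=\begin{cases}\mu\,g_{kw,j},&|w|<t-1,\\ \mu^{1-t}\sum_i(Q^{-1}A_{kw}Q)_{ij}\,g_{\emptyset,i},&|w|=t-1.\end{cases}$$
Let column $(w,j)$ of $C$ contain the absolute values of these coefficients, summed over $k$. Then (9) holds. A row with a nonempty word has sum $\mu$, and a row $(\emptyset,i)$ has sum at most $2n^3\mu^{1-t}\le\mu$. Finally, discard the zero vectors together with their rows and columns. ∎

**Selecting few generators.** The number $N$ may be much larger than $n$. We reduce it by the barrier method of Batson, Spielman and Srivastava [3], combining its two-family form [5] with its higher rank form [8]. The proof is included to obtain the exact statement needed, in rational arithmetic.

**Proposition 3.** *Let $V_i,F_i$, $1\le i\le N$, be rational positive semidefinite $n\times n$ matrices with $\operatorname{rank}V_i=1$, $\sum_iV_i=S\succ0$ and $\sum_iF_i\preceq S$. Let $n<m\le2n$ and $\delta=(m-n)/(m+n)$. In polynomial time one can find rational $s_i\ge0$, at most $m$ of them nonzero, such that*
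$$\sum_is_iV_i\succeq S,\qquad\sum_is_iF_i\preceq10\delta^{-2}S .$$

*Proof.* For the analysis, apply a congruence so that $S=I$. The traces below can be computed from the rational matrices $S^{-1}V_i$ and $S^{-1}F_i$, which are simultaneously similar to the transformed ones.

Let $h=5/\delta$ and start with $s=0$. Each step increases one weight. After $\tau$ steps put
$$B=\sum_is_iV_i+\Big(\frac{m+n}2-\tau\Big)I,\qquad E=h(n+\tau)I-\sum_is_iF_i .$$
We maintain the conditions $B,E\succ0$, $\operatorname{tr}B^{-1}\le1-\delta$ and $\operatorname{tr}E^{-1}\le1/h$. They hold for $\tau=0$.

They imply that $G=(B-I)^{-1}$ and $H=(E+hI)^{-1}$ are positive definite. Define
$$a_i=\frac{\operatorname{tr}G^2V_i}{\operatorname{tr}G-\operatorname{tr}B^{-1}}-\operatorname{tr}GV_i,\qquad b_i=\frac{\operatorname{tr}H^2F_i}{\operatorname{tr}E^{-1}-\operatorname{tr}H}+\operatorname{tr}HF_i\ge0 .$$
Since $\operatorname{tr}E^{-1}-\operatorname{tr}H\ge h\operatorname{tr}H^2$, we have $\sum_ib_i\le2/h=2\delta/5$.

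Let $x_j$ and $z_j$ be corresponding eigenvalues of $G$ and $B^{-1}$, so that $x_j-z_j=x_jz_j$. Put $\phi=\sum_jx_jz_j$. The Cauchy–Schwarz inequality and $\sum_jz_j\le1$ give
$$\sum_jx_j^2=\phi+\sum_jx_j^2z_j\ge\phi+\phi^2 .$$
Hence $\sum_ia_i\ge1+\phi-\sum_jx_j=1-\sum_jz_j\ge\delta$. Also $a_i\le\max_jx_j/z_j\le1/\delta$ for every $i$.

Choose $i$ with $a_i-2b_i\ge\delta/(5N)$, and let $\eta$ be the integer power of two in $(a_i/2,a_i]$. Then $b_i<\eta\le a_i$ and $\delta/(10N)\le\eta\le1/\delta$, so $\eta$ has small bit length. Add $1/\eta$ to $s_i$.

By the Sherman–Morrison formula and $\eta\le a_i$,
$$\operatorname{tr}(B-I+V_i/\eta)^{-1}=\operatorname{tr}G-\frac{\operatorname{tr}G^2V_i}{\eta+\operatorname{tr}GV_i}\le\operatorname{tr}B^{-1}.$$
The matrix $Z=H^{1/2}F_iH^{1/2}/\eta$ has trace below one, so $0\prec(I-Z)^{-1}\preceq I+Z/(1-\operatorname{tr}Z)$. Thus the new $E$ is positive definite and, as $\eta>b_i$,
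$$\operatorname{tr}(E+hI-F_i/\eta)^{-1}\le\operatorname{tr}H+\frac{\operatorname{tr}H^2F_i}{\eta-\operatorname{tr}HF_i}\le\operatorname{tr}E^{-1}.$$

After $m$ steps we have $\sum_is_iV_i\succ\frac{m-n}2I$ and $\sum_is_iF_i\prec h(m+n)I$. Dividing the weights by $(m-n)/2$ completes the proof. ∎

**Preconditioners with padding.** To pass from the zonotope to a preconditioner we use approximate Lewis weights [7, 15].

**Theorem 3.** *Given $\mathcal A$ and an integer $m$ with $n<m\le2n$, one can compute in deterministic polynomial time a preconditioner of order at most $m$ and radius at most*
$$160\Big(\frac{m+n}{m-n}\Big)^2n^{1/2+3/t}\,\sigma_*(\mathcal A).$$
*In particular, for every fixed $\varepsilon>0$ one can attain order $n+o(n)$ and radius $O(n^{1/2+\varepsilon})\sigma_*(\mathcal A)$.*

*Proof.* Apply Proposition 2. We may assume that it returns $\lambda$, $g_i$ and $C$. For weights $\omega_i>0$ write $V_i=g_ig_i^T/\omega_i$ and $S=\sum_iV_i$. We first find weights such that
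$$\omega_i^2\le g_i^TS^{-1}g_i\le4\omega_i^2\qquad\text{for all }i. \tag{10}$$

Start with all weights equal to $\min_ig_i^T(\sum_jg_jg_j^T)^{-1}g_i$. The left inequalities then hold. While a right inequality fails, double the corresponding $\omega_i$. This can only increase $S^{-1}$ in the semidefinite order, so the left inequalities persist. They say that $\omega_i\le\operatorname{tr}S^{-1}V_i$, whence $\sum_i\omega_i\le n$. So there are only polynomially many doublings.

Put $F_i=\lambda^{-1}\sum_jC_{ji}V_j$. The bound on the row sums of $C$ gives $\sum_iF_i\preceq S$. Take the weights $s_i$ from Proposition 3, and let $\tilde S=\sum_is_iV_i\succeq S$ and $\kappa=10\delta^{-2}$.

For each $i$ with $s_i>0$, let $R$ have the column $s_ig_i$, and let $L$ have the row $g_i^T\tilde S^{-1}/\omega_i$. Then $RL=\sum_is_iV_i\tilde S^{-1}=I_n$.

Let $y^T$ be a row of $L$. From (10) and $\tilde S\succeq S$ we get $y^TSy\le y^T\tilde Sy\le4$. Put $\gamma_j=\sum_iC_{ji}s_i$. Then $\sum_j\gamma_jV_j=\lambda\sum_is_iF_i\preceq\lambda\kappa S$, and hence
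$$\sum_j\gamma_j\,y^TV_jy\le4\lambda\kappa,\qquad\sum_j\gamma_j\omega_j\le\sum_j\gamma_j\operatorname{tr}S^{-1}V_j\le\lambda\kappa n .$$
By (9) and the Cauchy–Schwarz inequality, the corresponding row sum of $M(L,R)$ is
$$\sum_is_i\sum_k|y^TA_kg_i|\le\sum_j\gamma_j|y^Tg_j|=\sum_j\gamma_j\sqrt{\omega_j}\sqrt{y^TV_jy}\le2\lambda\kappa\sqrt n .$$
Since $\lambda\le8n^{3/t}\sigma_*$, the stated bound follows. For the last assertion, take $t>3/\varepsilon$ and $m=n+\lceil n/\log_2(2n)\rceil$. ∎

**Square preconditioners.** Without padding we obtain a weaker exponent. It agrees with the recent bound $O(n^{2/3})$ of Friedland, Naor and Youssef [10] on the Banach–Mazur distance to the cube. We need an efficient version for zonotopes. Following Bourgain and Szarek [4], we complete a well separated set of vectors by an orthogonal basis.

We also use the following result of Cohen and Peng [7, Theorem 1.1]. Given vectors $g_i\in\mathbb R^n$, a randomized polynomial-time algorithm selects and rescales $O(n\log 2n)$ of them so that, with high probability, the function $y\mapsto\sum_i|y^Tg_i|$ changes by at most a constant factor at every $y$.

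**Theorem 4.** *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a square preconditioner of radius $O(n^{2/3+\varepsilon})\sigma_*(\mathcal A)$.*

*Proof.* Again assume that Proposition 2 returns $\lambda$, $g_i$ and $C$. Sum (9) over $i$ and apply the Cohen–Peng algorithm, rounding its scaling factors to powers of two. We obtain $N=O(n\log2n)$ spanning vectors, again called $g_i$, such that $h(y)=\sum_i|y^Tg_i|$ satisfies
$$\sum_kh(A_k^Ty)\le O(\lambda)\,h(y).$$

We argue in coordinates in which $\sum_ig_ig_i^T=I_n$. The construction uses only the corresponding inner product, which is rational in the original coordinates. We have $\|g_i\|_2\le1$ and $h(y)\le\sqrt N\|y\|_2$.

Fix a rational $\tau\in[N^{-1/6}/2,N^{-1/6}]$ and start with the empty set $J$ of generators. Repeat the following two operations while possible:

- insert a generator whose distance from the span of $J$ exceeds $2\tau$;
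- delete a member of $J$ whose distance from the span of the other members is below $\tau/2$.

Let $\operatorname{vol}J$ be the volume of the parallelepiped spanned by $J$. Each operation at least doubles $\tau^{-|J|}\operatorname{vol}J$. This quantity starts at $1$ and never exceeds $\tau^{-n}$, so the process ends after polynomially many operations.

Let $E$ be the orthogonal complement of the span of $J$. The projection of each $g_i$ onto $E$ has length at most $2\tau$. The squared lengths add up to $\nu=\dim E$, so $\nu\le4N\tau^2$.

If $\nu>0$, choose an orthogonal basis $z_1,\dots,z_\nu$ of $E$ with lengths between $1/(4\tau\sqrt\nu)$ and $1/(2\tau\sqrt\nu)$. Each signed sum $z=\sum_j\pm z_j$ satisfies $z=\sum_i(g_i^Tz)g_i$ with $|g_i^Tz|\le1$. Therefore $\sum_j|y^Tz_j|\le h(y)$ for all $y$.

Let the columns of $R$ be the members of $J$ and the $z_j$, and let $L=R^{-1}$. Then $\|R^Ty\|_1\le2h(y)$ for all $y$. The length of a row $y^T$ of $L$ is the reciprocal of the distance of the corresponding column of $R$ from the span of the other columns. So
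$$\|y\|_2\le\max\{2/\tau,\ 8\tau^2\sqrt N\}=O(N^{1/6}).$$
The corresponding row sum of $M(L,R)$ is
$$\sum_k\|R^TA_k^Ty\|_1\le2\sum_kh(A_k^Ty)\le O(\lambda)\sqrt N\,\|y\|_2=O(\lambda N^{2/3}).$$
It remains to take $t>3/\varepsilon$. ∎

## 4 Enclosures without a preconditioner

A preconditioner is usually wanted for the enclosure it gives. Although a good preconditioner is hard to find, its Bauer–Skeel enclosure can be matched by convex optimization.

Put $x^c=A(p^c)^{-1}b(p^c)$ and $c_k=p_k^\Delta A(p^c)^{-1}(b^{(k)}-A^{(k)}x^c)$. If $x$ solves (1), then $z=x-x^c$ satisfies
$$z=\sum_k\xi_k(c_k-A_kz)\qquad\text{for some }\xi\in[-1,1]^K .$$
For any preconditioner, with $M=M(L,R)$, this gives $|Lz|\le\sum_k|Lc_k|+M|Lz|$. If $\rho(M)<1$, we obtain in each direction $u\in\mathbb R^n$ the Bauer–Skeel bound (cf. [13])
$$u^Tz\le\beta(u;L,R):=|u^TR|\,(I-M)^{-1}\sum_k|Lc_k| .$$

Now let $\gamma(u)$ be the infimum of the numbers $\gamma$ for which there are matrices $X_1,\dots,X_K\succeq0$ such that
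$$2\tau u^Tz+\sum_k\Big[(\tau c_k-A_kz)^TX_k(\tau c_k-A_kz)-z_k^TX_kz_k\Big]\le2\gamma\tau^2 \tag{11}$$
for all $\tau\in\mathbb R$ and $z_1,\dots,z_K\in\mathbb R^n$, where $z=\sum_kz_k$. Condition (11) is a linear matrix inequality of order $nK+1$. Relaxations of this type are known in robust control [6]. What we add is the comparison with all double preconditioners.

**Theorem 5.** *Every solution $x$ of (1) satisfies $u^T(x-x^c)\le\gamma(u)$. Moreover, $\gamma(u)\le\beta(u;L,R)$ for every preconditioner, of any order, whose radius is below one.*

*Proof.* For the first claim, put $\tau=1$ and $z_k=\xi_k(c_k-A_kz)$ in (11). Every bracket is then nonnegative.

For the second claim, choose positive vectors $\bar c_k\ge|Lc_k|$ and put
$$y=(I-M)^{-1}\sum_k\bar c_k,\qquad y^k=\bar c_k+|LA_kR|\,y,\qquad w^T=|u^TR|(I-M)^{-1}.$$
Then $y^k>0$, $\sum_ky^k=y$ and $w\ge0$. Take
$$X_k=L^T\operatorname{diag}(w_i/y_i^k)\,L,\qquad\gamma=|u^TR|\,y=w^T\sum_k\bar c_k .$$

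Write $\phi_i=(Lz)_i^2/y_i$. The Cauchy–Schwarz inequality gives
$$\frac{(L(\tau c_k-A_kz))_i^2}{y_i^k}\le\big(\tau^2\bar c_k+|LA_kR|\,\phi\big)_i,\qquad\sum_k\frac{(Lz_k)_i^2}{y_i^k}\ge\phi_i .$$
So the sum of the brackets in (11) is at most
$$\gamma\tau^2-w^T(I-M)\phi=\gamma\tau^2-|u^TR|\,\phi .$$
In addition, $2\tau u^Tz=2\tau(u^TR)(Lz)\le|u^TR|(\tau^2y+\phi)=\gamma\tau^2+|u^TR|\,\phi$. Adding these bounds proves (11). As $\bar c_k\to|Lc_k|$, the number $\gamma$ tends to $\beta(u;L,R)$. ∎

## 5 Conclusions

We have determined how well the best double preconditioner can be approximated in polynomial time when trivial equations may be appended. Every factor $O(n^{1/2+\varepsilon})$ is attainable, and every factor $n^{1/2-\varepsilon}$ is NP-hard. The lower bound also applies to square preconditioners. So, unless P = NP, every polynomial-time strategy must on some inputs fall short of the best certifiable tolerance by a factor of at least $n^{1/2-\varepsilon}$. For Bauer–Skeel enclosures, the search for a preconditioner can be replaced by a semidefinite program.

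These are worst-case results, and we have not tested the algorithms numerically. Two questions remain open here. For strictly square preconditioners we place the exponent only between $1/2$ and $2/3$. For a fixed number of parameters we prove only a constant hardness factor.
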